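# Optimal Query Budgets for Differentially Private Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model served through an API can be made private at prediction time by aggregating $N$ models fine-tuned on disjoint data. The main theorem for PMixED (Flemings et al., 2024a) states that $T$ predictions satisfy $(\alpha,\epsilon)$-Rényi differential privacy (RDP) if each model is first pulled into a Rényi ball around a public model, with radius parameter $\beta\approx\epsilon N/(4\alpha T)$. We show that this statement fails for every $N\ge2$, and we replace it with an optimal one. Our protocol, Trimming of Ensemble Distributions (TrimED), allows $\beta=\Theta(\epsilon N^2/(\alpha T))$ in the small-radius regime, and no accurate protocol allows more. We then remove the ball. An adaptive version of TrimED pays only for the disagreement among the fine-tuned models, however far they are from the public model. It remains $(\alpha,\epsilon)$-RDP for every dataset, with no $\delta$ term. If the average $\chi^2$-disagreement is $v$, it answers $\Theta(\epsilon N^2/(\alpha v))$ queries. This is optimal up to absolute constants, for $v$ ranging from exponentially small in $N$ to nearly linear in $N$.

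## 1 Introduction

Large language models can reveal their training data to anyone who queries them (Carlini et al., 2021). When users see only sampled tokens, it is enough to make those tokens differentially private (Dwork and Feldman, 2018). Each token then consumes privacy budget, so the central question is how many useful tokens a given budget allows.

PMixED (Flemings et al., 2024a) fine-tunes $N$ models on disjoint parts of a corpus. It mixes each next-token distribution with a public one until their order-$\alpha$ Rényi divergence is at most $\alpha\beta$ in both directions, and samples from the average. Its main theorem (their Theorem 5.1) asserts that for $N>1$ each answer is $(\alpha,\epsilon/T)$-RDP if

$$\beta\le\frac{\log\big(1+N(e^{(\alpha-1)\epsilon/T}-1)\big)}{4\alpha(\alpha-1)}.\tag{1}$$

Two observations motivate our work. First, an average is fragile on rare tokens, where one model can outweigh all the others. This makes the assertion false. Second, distance from the public model is what fine-tuning is meant to produce. A shift shared by all $N$ models says little about any one part of the corpus, and should cost little.

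We propose TrimED, which replaces the average by a smoothly trimmed mean of each token's probabilities. Its privacy loss is proportional to the squared Hellinger disagreement of the ensemble. That loss depends on the private data, so we add a random stopping rule that turns it into a worst-case guarantee.

Our contributions are as follows. (1) We give a counterexample to the guarantee under (1) (Proposition 4.1). (2) We prove a replacement that is quadratic in the ensemble size (Theorem 5.1), and show that its radius is optimal (Theorem 6.2). (3) We give a worst-case RDP protocol whose cost depends on disagreement alone, with no prior bound on that disagreement (Theorem 5.2). (4) We determine the optimal number of queries, over all protocols, as a function of $\alpha$, $\epsilon$, $N$ and the disagreement (Theorem 6.3).

## 2 Related Works

A per-token loss of order $N^{-2}$ is already known under coordinatewise logit clipping (Amin et al., 2024). InvisibleInk (Vinod et al., 2025) clips every logit to within $C$ of the public logit and pays $\alpha C^2/(2N^2)$ at temperature one. Our bound has the squared Hellinger disagreement in place of $C^2$. This quantity is $O(C^2)$ for clipped models, and it can be zero for models far from the public one. Section 6.3 shows that no protocol that divides its budget evenly among queries can match our result when disagreement is small.

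Hot PATE (Cohen et al., 2023) coordinates the teachers' samples so that similar distributions cast equal votes. Agreement of votes can then reduce the privacy cost (Papernot et al., 2018; Bassily et al., 2018). Two coordinated votes still differ with probability at least their total variation distance, which can be the square root of the quantity we pay for. For Euclidean means, Levy et al. (2021) and Asi and Liu (2024) scale noise to a prescribed concentration radius under approximate DP. Mirzadehsarcheshmeh and Khandani (2026) calibrate generation to ensemble disagreement under PAC privacy, which assumes a distribution on the data.

Several ingredients of our proofs come from earlier work. Smooth upper bounds are due to Nissim et al. (2007), and Bun and Steinke (2019) applied them to trimmed means. Our level counts appear in Hot PATE's definition of diversity preservation. Weighting a count by a carefully shaped function follows private partition selection (Desfontaines et al., 2022; Harrison and Manurangsi, 2026). Our stopping rule is related to target charging (Cohen and Lyu, 2023), AboveThreshold with Gumbel noise (Durfee, 2023), and generalized propose-test-release (Redberg et al., 2023). The lower bounds use fingerprinting (Bun et al., 2014), with the replication and conjugate-prior arguments of Steinke and Ullman (2016, 2017).

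The works closest to our goal are SubMix (Ginart et al., 2022), AdaPMixED (Flemings et al., 2024b), and median aggregation of logits (Amin et al., 2025). All three benefit from agreement. SubMix uses a relaxed privacy notion, and converts it to RDP by random stopping at an additive cost logarithmic in the number of queries. The other two report a data-dependent privacy loss. TrimED meets a budget fixed in advance on every dataset.

## 3 Preliminaries

### 3.1 Next-Token Prediction with an Ensemble

Let $V$ be a finite vocabulary with $|V|\ge2$. A model maps a query $\mathbf x$ to a distribution on $V$. We have a public model $p_0$ and an ensemble $p_1,\dots,p_N$, where $p_i$ depends only on the $i$-th part of the corpus. When the query is fixed, $p_i(y)$ denotes the probability of token $y$. We write $\bar p=\frac1N\sum_ip_i$.

On a fixed list of queries, the *error* of a protocol with answers $y_1,\dots,y_T$ is

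$$\frac1T\sum_{t=1}^T\mathrm{TV}\big(\mathrm{Law}(y_t),\bar p(\mathbf x_t)\big).$$

### 3.2 Differential Privacy

Throughout, $\alpha>1$ and $\epsilon>0$. Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$, and let $D^{\leftrightarrow}_\alpha$ be the larger of the two directions.

Two ensembles are *neighbors* if they differ in one model. Primes mark quantities computed from the neighbor. The number $N$ is public, and an absent model is represented by $p_0$, so this covers adding or removing a part of the corpus.

**Definition 3.1 (Private prediction).** A protocol is $(\alpha,\epsilon)$-RDP if, for every adaptive query generator and every ordered pair of neighbors, the two laws of the transcript have $D_\alpha\le\epsilon$.

For $u,u'>0$ define

$$\Phi(u,u')=\frac{u^\alpha u'^{\,1-\alpha}-\alpha u+(\alpha-1)u'}{\alpha(\alpha-1)}.$$

This function is nonnegative, jointly convex, and homogeneous of degree one. For distributions with a common support,

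$$\sum_y\Phi(P(y),Q(y))=\frac{e^{(\alpha-1)D_\alpha(P\|Q)}-1}{\alpha(\alpha-1)}\ge\frac{D_\alpha(P\|Q)}{\alpha}.\tag{2}$$

By Taylor's theorem, $\Phi(u,u')=\frac12(u-u')^2\xi^{\alpha-2}u'^{\,1-\alpha}$ for some $\xi$ between $u$ and $u'$. Hence, for $0<l\le u$,

$$\max\{\Phi(u,l),\Phi(l,u)\}\le\frac{(u-l)^2}{2u}\Big(\frac ul\Big)^{\alpha}.\tag{3}$$

Appendix A lists the other standard facts we use.

### 3.3 Radius vs. Disagreement

Following Flemings et al. (2024a), the *$\beta$-ball* around $Q$ is $\{P:D_\alpha^\leftrightarrow(P\|Q)\le\alpha\beta\}$. To *mollify* $p_i$ is to replace it by $\lambda_ip_i+(1-\lambda_i)p_0$, where $\lambda_i\in[0,1]$ is the largest value that puts the result in the $\beta$-ball around $p_0$.

**Definition 3.2 (Disagreement).** The Hellinger and $\chi^2$-disagreements on a query are

$$h^2(\mathbf x)=\min_Q\frac1N\sum_{i=1}^N\big\|\sqrt{p_i}-\sqrt Q\big\|_2^2,\qquad v(\mathbf x)=\inf_Q\frac1N\sum_{i=1}^N\chi^2(p_i\|Q),$$

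where $Q$ ranges over distributions on $V$ and $\chi^2(P\|Q)=\sum_y(P(y)-Q(y))^2/Q(y)$.

Neither quantity involves $p_0$, and $h^2(\mathbf x)\le v(\mathbf x)$. Put

$$\tilde\beta=\frac{e^{\alpha(\alpha-1)\beta}-1}{\alpha(\alpha-1)},$$

so that $\tilde\beta\le2\beta$ when $\beta\le\alpha^{-2}$.

**Lemma 3.1.** If all $p_i$ lie in one $\beta$-ball, then $h^2(\mathbf x)\le\tilde\beta/2$. If also $\alpha\ge2$, then $v(\mathbf x)\le4\tilde\beta$.

*Proof.* Let $Q$ be the center and $\psi(x)=\Phi(x,1)+\Phi(1,x)$. By (2), $\mathbb E_Q\,\psi(p_i/Q)\le2\tilde\beta$. We have $\psi(1)=\psi'(1)=0$ and $\psi''(x)=x^{\alpha-2}+x^{-\alpha-1}\ge2x^{-3/2}$. Hence $\psi(x)\ge4(\sqrt x-1)^2$. If $\alpha\ge2$, then $\psi''\ge1$, so $\psi(x)\ge(x-1)^2/2$. ∎

## 4 TrimED: A Protocol That Pays for Disagreement

We first explain why the plain average must change. We then define the trimmed distribution and the prediction protocol.

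### 4.1 Averaging on Rare Tokens

In PMixED, removing model 1 leaves the average $\bar p_{-1}$ of the other $N-1$ models.

**Proposition 4.1.** For all $\alpha>1$, $\beta>0$ and $N\ge2$, the divergence $D_\alpha(\bar p\|\bar p_{-1})$ is unbounded over public distributions $p_0$ on two tokens and ensembles in the $\beta$-ball around $p_0$.

*Proof.* For small $s>0$, give the first token probabilities

$$p_0=s,\qquad p_1=s^{1-\frac2{3\alpha}},\qquad p_2=\dots=p_N=s^{1+\frac2{3(\alpha-1)}}.$$

On this token $p_1^\alpha p_0^{1-\alpha}=p_0^\alpha p_2^{1-\alpha}=s^{1/3}$, and the two reversed products are at most $s$. The corresponding products on the second token tend to 1 as $s\to0$. So for small $s$ every model is in the ball, and mollification leaves it unchanged. However, the first token alone gives

$$e^{(\alpha-1)D_\alpha(\bar p\|\bar p_{-1})}\ge(p_1/N)^\alpha p_2^{1-\alpha}=N^{-\alpha}s^{-1/3}\to\infty.\qquad∎$$

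The proof of (1) uses a triangle inequality that requires divergence bounds at all orders, whereas mollification controls one order. The example concerns the theorem as stated, without subsampling. The accounting for subsampled PMixED relies on the same bound, but we do not claim that its loss is unbounded. Appendix B gives a simple repair for small ensembles.

### 4.2 Trimming the Ensemble

Fix an integer $m\ge\alpha$ with $N\ge12m$. Define

$$G(x)=\begin{cases}\dfrac{\alpha^2}m\exp\big(2-2e^{(2m-x)/(3\alpha)}\big),&m\le x\le2m,\\[2mm]\dfrac{\alpha^2}m+\dfrac{(x-2m)^2}{2m},&2m\le x\le3m,\\[2mm]\dfrac{\alpha^2}m+x-\dfrac{5m}2,&3m\le x\le N-m,\end{cases}$$

and extend $G$ continuously to $\mathbb R$ by constants. The flat ends discard extreme models. The first branch falls to a doubly exponentially small value, slowly enough to keep the order-$\alpha$ divergence under control.

**Lemma 4.1.** The function $G$ is positive, nondecreasing and 1-Lipschitz, and $G(x)\ge x-5m/2$ for $x\le N-m$. If $|x-x'|\le1$, then

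$$\Phi(G(x),G(x'))\le\frac{3(x-x')^2}m.\tag{4}$$

*Proof.* Positivity, monotonicity and the lower bound follow from the formulas. Let $\rho(x)=\exp\big(\min\{m,(2m-x)_+\}/(3\alpha)\big)$. Away from the breakpoints we claim

$$G'\le1,\qquad G'^2\le\frac{2G}m,\qquad\frac{G'}G\le\frac{\rho}{\sqrt2\,\alpha}.\tag{5}$$

On the first branch, $G=\frac{\alpha^2}me^{2-2\rho}$ and $G'/G=2\rho/(3\alpha)$, so (5) follows from $\rho e^{1-\rho}\le1$ and $m\ge\alpha$. On the second branch, with $z=x-2m$, we have $G'=z/m$ and $G=(2\alpha^2+z^2)/(2m)$, which gives (5). On the third branch, $G'$ keeps its value at $3m$ while $G$ grows.

Now let $x<x'$, and put $\eta=x'-x\le1$, $l=G(x)$, $u=G(x')$ and $\rho_*=\rho(x')$. On $[x,x']$ we have $\rho\le e^{1/3}\rho_*\le\sqrt2\rho_*$. Thus $\alpha\log(u/l)\le\rho_*\eta$. We bound the right side of (3) in two cases.

If $x'\le2m$, then $u-l\le u\log(u/l)$ gives the bound

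$$\frac u2\Big(\frac{\rho_*\eta}\alpha\Big)^2e^{\rho_*}=\frac{\eta^2}{2m}\rho_*^2e^{2-\rho_*}\le\frac{2\eta^2}m.$$

If $x'>2m$, then $\rho_*=1$, and $(u-l)^2\le2u\eta^2/m$ by (5). This gives the bound $e\eta^2/m$. ∎

Let $W=G(N)-G(0)$. The definition of $G$ and its Lipschitz bound give

$$N/2\le N-7m/2\le W\le N-2m.\tag{6}$$

For a token $y$, sort its probabilities as $p_{(1)}(y)\ge\dots\ge p_{(N)}(y)$. Let $k_y(s)=\#\{i:p_i(y)>s\}$, and set

$$F(y)=\int_0^1G(k_y(s))\,ds=G(0)+\sum_{j=1}^N\big(G(j)-G(j-1)\big)p_{(j)}(y).\tag{7}$$

Trimming loses mass when the models disagree, so we add an abstention symbol $\perp$:

$$Z=\sum_{y\in V}F(y),\qquad F(\perp)=G(W-Z),\qquad A=Z+F(\perp).$$

The *trimmed distribution* on $V\cup\{\perp\}$ is $M=F/A$. By Lemma 4.1 and (6),

$$A\ge W-5m/2\ge N-6m\ge N/2.\tag{8}$$

### 4.3 Prediction Protocol

For $1\le j\le m$ define the spread

$$\Gamma_j=\sum_{y\in V}\Big(\sqrt{p_{(j)}(y)}-\sqrt{p_{(N+1-j)}(y)}\Big)^2,$$

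and set $\Gamma_0=\infty$. Let

$$K=\lceil\alpha\epsilon\rceil,\qquad\kappa=\frac12\sqrt{\frac{\epsilon}{\alpha K}},\qquad S=\frac{43\alpha}{mN}\max_{0\le j\le m}e^{-\kappa j}\min\{1,\Gamma_{m-j}\}.\tag{9}$$

The number $S$ will be a smooth upper bound on the privacy loss of the current query. Note that $\kappa=\Theta(\min\{\sqrt{\epsilon/\alpha},1/\alpha\})$.

TrimED has a *fixed-budget* mode, which answers $T$ queries, and an *adaptive* mode, which needs neither $T$ nor $\beta$.

> **Algorithm 1: TrimED.** For each query $\mathbf x_t$:
>
> 1. **Mollification (fixed-budget mode only).** Mollify each $p_i(\mathbf x_t)$ with parameter $\beta$. The choice $\beta=\infty$ skips this step.
> 2. **Random stopping (adaptive mode only).** If $K$ strikes have been recorded, answer from $p_0(\mathbf x_t)$. Otherwise, with probability $1-e^{-5KS/\epsilon}$, record a strike and answer from $p_0(\mathbf x_t)$.
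> 3. **Trimming and sampling.** If the query is still unanswered, draw from $M$. Return the token drawn, or a sample from $p_0(\mathbf x_t)$ if the draw is $\perp$.

Beyond model inference, each query takes $O(|V|N\log N)$ operations.

## 5 Privacy Analysis

We first bound the loss of one query in terms of the spread, which gives our replacement for (1). We then show that random stopping converts this data-dependent bound into a worst-case guarantee.

**Lemma 5.1.** For $1\le j\le m$ we have $\Gamma_j\le2Nh^2/j$. Neighbors satisfy $e^{-\kappa}\le S'/S\le e^\kappa$, and

$$S\le\frac{172\alpha}{m^2}\big(h^2+e^{-\kappa m/2}\big).\tag{10}$$

*Proof.* Fix $y$ and $Q$. For each $i\le j$, pair the $i$-th largest probability of $y$ with the $i$-th smallest. The squared deviations of their square roots from $\sqrt{Q(y)}$ add up to at least half the $y$-th term of $\Gamma_j$. Summing over the $j$ disjoint pairs and over $y$ gives $Nh^2\ge j\Gamma_j/2$.

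Changing one model moves each order statistic by at most one rank. So $\Gamma'_j\le\Gamma_{j-1}$ for $j\ge1$, and hence $S'\le e^\kappa S$. The reverse bound is symmetric. For (10), use $\Gamma_{m-j}\le4Nh^2/m$ when $j\le m/2$, and $e^{-\kappa j}\le e^{-\kappa m/2}$ otherwise. ∎

### 5.1 DP Guarantees for Fixed-Budget TrimED

**Theorem 5.1.** Let $m\ge\alpha>1$ and $N\ge12m$. On every query, the trimmed distributions of an ensemble and any neighbor satisfy

$$D^\leftrightarrow_\alpha(M\|M')\le\frac{43\alpha}{mN}\min\{1,\Gamma_m\}\le\frac{86\,\alpha h^2}{m^2}.\tag{11}$$

Consequently, each answer of fixed-budget TrimED is $(\alpha,\epsilon/T)$-RDP, and the protocol is $(\alpha,\epsilon)$-RDP, whenever

$$\beta\le\begin{cases}\infty,&\text{if }43\alpha T\le mN\epsilon,\\[1mm]\dfrac{\log\big(1+(\alpha-1)m^2\epsilon/(43T)\big)}{\alpha(\alpha-1)},&\text{otherwise.}\end{cases}\tag{12}$$

*Proof.* Let the ensembles differ in model $i$. Every estimate below holds for both orders of the arguments of $\Phi$.

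*Tokens.* Fix $y$, and put $U=p_{(m)}(y)$ and $L=p_{(N+1-m)}(y)$. The counts $k_y(s)$ and $k'_y(s)$ differ by at most one, and only when $s$ lies between $p_i(y)$ and $p_i'(y)$. For $s\ge U$ both are at most $m$. For $s<L$ both are at least $N-m$. Since $G$ is flat in these ranges, the integrands in (7) differ only on

$$[L,U]\cap\big[\min\{p_i(y),p'_i(y)\},\ \max\{p_i(y),p'_i(y)\}\big].$$

Let $\Delta_y$ be the length of this interval. Then $|F(y)-F'(y)|\le\Delta_y$. Jensen's inequality and (4) give

$$\Phi(F(y),F'(y))\le3\Delta_y/m.\tag{13}$$

We claim that also

$$\Phi(F(y),F'(y))\le\frac6m\big(\sqrt U-\sqrt L\big)^2.\tag{14}$$

If $U\ge9L$, then $\Delta_y\le U-L\le2(\sqrt U-\sqrt L)^2$, and (13) suffices. If $U<9L$, both $F(y)$ and $F'(y)$ are at least $L\,G(N)\ge LN/2$, and they differ by at most $U-L\le8L$. Their ratio is therefore at most $1+16/N$. By (3) and $N\ge12m\ge12\alpha$,

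$$\Phi(F(y),F'(y))\le\frac{(U-L)^2}{LN}e^{4/3}\le\frac{16e^{4/3}}{12m}\big(\sqrt U-\sqrt L\big)^2,$$

which proves (14). Since $\sum_y\Delta_y\le\|p_i-p_i'\|_1\le2$, we obtain

$$\sum_{y\in V}\Phi(F(y),F'(y))\le\frac6m\min\{1,\Gamma_m\}.\tag{15}$$

*Abstention.* Only tokens with $p_i(y)>p'_i(y)$ can contribute positively to $Z-Z'$. For these tokens the interval above lies in $[L,U]\cap[0,p_i(y)]$, so

$$\Delta_y\le p_i(y)\qquad\text{and}\qquad\Delta_y\le2\sqrt{p_i(y)}\big(\sqrt U-\sqrt L\big).$$

Summing over $y$, applying Cauchy–Schwarz, and repeating the argument for $Z'-Z$ gives $|Z-Z'|\le\min\{1,2\sqrt{\Gamma_m}\}$. By (4),

$$\Phi(F(\perp),F'(\perp))\le\frac{12}m\min\{1,\Gamma_m\}.\tag{16}$$

*Normalization.* Expanding $\Phi$, with sums over $V\cup\{\perp\}$, gives the identity

$$\sum\Phi(F,F')=A^\alpha A'^{\,1-\alpha}\sum\Phi(M,M')+\Phi(A,A').$$

The map $Z\mapsto Z+G(W-Z)$ is 1-Lipschitz, so $|A-A'|\le1$. By (8), $A^\alpha A'^{\,1-\alpha}\ge\frac N2(1+2/N)^{-\alpha}\ge\frac N2e^{-1/6}$. Combining this with (2), (15) and (16),

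$$D_\alpha(M\|M')\le\frac{36e^{1/6}\alpha}{mN}\min\{1,\Gamma_m\}\le\frac{43\alpha}{mN}\min\{1,\Gamma_m\}.$$

The other direction is identical. Lemma 5.1 completes (11).

*Radius.* Mollification acts on each model separately, so it maps neighbors to neighbors. Afterwards $h^2\le\tilde\beta/2$ by Lemma 3.1. The loss per query is thus at most $\min\{43\alpha/(mN),\,43\alpha\tilde\beta/m^2\}$, which is at most $\epsilon/T$ under (12). Replacing $\perp$ is post-processing, and composition finishes the proof. ∎

With $m$ proportional to $N$ and a small per-query budget, (12) allows a radius larger than (1) by a factor of order $N$. Note also that in (11) the spread is that of one ensemble only. The replacement model is arbitrary.

### 5.2 DP Guarantees for Adaptive TrimED

Stopping when the accumulated data-dependent loss reaches $\epsilon$ would leak information through the stopping time. TrimED instead records strikes at a rate proportional to $S$. On each query, the chance of a strike offsets the growth of the Rényi moment caused by answering.

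**Theorem 5.2.** Adaptive TrimED is $(\alpha,\epsilon)$-RDP for all ensembles and any number $T$ of adaptive queries. Moreover, let

$$\sigma=\frac{860\,\alpha}{\epsilon m^2}\ \mathbb E\sum_{t=1}^T\big(h^2(\mathbf x_t)+e^{-\kappa m/2}\big).$$

The expected number of strikes is at most $K\sigma$, and the probability of reaching $K$ strikes is at most $\sigma$.

*Proof.* A strike has conditional probability at most $5KS/\epsilon$. The last two claims follow from (10) and Markov's inequality.

For privacy, put $a=\alpha-1$, $\epsilon_0=\epsilon/K\le1/\alpha$ and $R=e^{a\epsilon_0}$. Fix a query. The strike rates of two neighbors are $r=5S/\epsilon_0$ and $r'=re^u$, where $|u|\le\kappa$ by Lemma 5.1. Let $\nu=\alpha r-ar'-aS$. We first show that

$$r^\alpha r'^{\,-a}\le R\nu.\tag{17}$$

We have $\alpha\kappa\le1/2$ and $a\epsilon_0\le1$, and $e^z-1-z\le0.6z^2$ for $|z|\le1/2$. Therefore

$$\begin{aligned}\frac\nu r-\frac{e^{-au}}R&=\Big(1-\frac1R\Big)e^{-au}-(e^{-au}-1+au)-a(e^u-1-u)-\frac{a\epsilon_0}5\\&\ge(1-e^{-1})e^{-1/2}a\epsilon_0-0.6\,a\alpha\kappa^2-0.2\,a\epsilon_0\\&\ge(0.38-0.15-0.2)\,a\epsilon_0>0.\end{aligned}$$

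This proves (17), and in particular $\nu>0$. Write $1-e^{-r}=\int_0^1re^{-rs}ds$, and likewise for $r'$. Hölder's inequality and (17) give

$$(1-e^{-r})^\alpha(1-e^{-r'})^{-a}\le\int_0^1r^\alpha r'^{\,-a}e^{-(\alpha r-ar')s}\,ds\le R(1-e^{-\nu}).\tag{18}$$

By convexity we may fix the query generator's coins. By post-processing we may add the strike indicators to the transcript. For a history $H$, let

$$\Omega(H)=\sum_{\text{continuations}}\Pr[\,\cdot\mid H]^\alpha\,{\Pr}'[\,\cdot\mid H]^{-a}.$$

We show by backward induction that $\Omega(H)\le R^j$ when $j$ strikes remain. If $H$ is complete or $j=0$, then $\Omega(H)=1$. Otherwise, split according to whether the next query causes a strike. On a strike the answer is public. Without one, the two answer distributions have divergence at most $S$ by (11). Hence

$$\begin{aligned}\Omega(H)&\le(1-e^{-r})^\alpha(1-e^{-r'})^{-a}R^{j-1}+e^{-\alpha r+ar'}e^{aS}R^j\\&\le R^j(1-e^{-\nu})+R^je^{-\nu}=R^j.\end{aligned}$$

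At the empty history, $\Omega\le R^K=e^{(\alpha-1)\epsilon}$. ∎

## 6 Utility and Optimality

We bound the error of TrimED and then compare it with arbitrary private protocols. In this section $c$ and $C$ are positive absolute constants.

### 6.1 Accuracy of Trimming

**Theorem 6.1.** With $\omega=|V|\exp(-e^{m/(3\alpha)})$, every query satisfies

$$\mathrm{TV}(M,\bar p)\le\min\Big\{2h(\mathbf x),\ \sqrt{5m\,v(\mathbf x)/N}\Big\}+\omega.$$

The same bound holds after $\perp$ is replaced by a public sample.

*Proof.* Let $\pi_j=(G(j)-G(j-1))/W$ and $f(y)=\sum_j\pi_jp_{(j)}(y)$. The weights $\pi_j$ sum to one and lie in $[0,1/W]$. For any distribution $Q$,

$$f(y)-\bar p(y)=\sum_j\Big(\pi_j-\frac1N\Big)\big(p_{(j)}(y)-Q(y)\big).$$

By (6), $|\pi_j-1/N|\le1/N$. Since $\|p_i-Q\|_1\le2\|\sqrt{p_i}-\sqrt Q\|_2$, this gives $\|f-\bar p\|_1\le2h(\mathbf x)$. Also by (6),

$$\sum_j\Big(\pi_j-\frac1N\Big)^2\le\frac1W-\frac1N\le\frac{5m}{N^2}.$$

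Cauchy–Schwarz over $j$, and then over $y$ with weights $Q(y)$, gives $\|f-\bar p\|_1\le\sqrt{5m\,v(\mathbf x)/N}$.

Let $e_+$ and $e_-$ be the masses of the positive and negative parts of $f-\bar p$. On $V$ we have $F=G(0)+Wf$, and $F(\perp)\le G(0)+(W-Z)_+$. Since $\alpha^2/(mW)\le1/6$, we have $(|V|+1)G(0)\le W\omega$. Therefore

$$A\le\max\{Z,W\}+G(0)\le W(1+e_++\omega).$$

So $M\ge f/(1+e_++\omega)$ on $V$, and

$$\mathrm{TV}(M,\bar p)=1-\sum_{y\in V}\min\{M(y),\bar p(y)\}\le1-\frac{1-e_-}{1+e_++\omega}\le\|f-\bar p\|_1+\omega.$$

Replacing $\perp$ can only increase the sum of minima. ∎

### 6.2 A Fingerprinting Inequality

Assume $N\ge\alpha$. Split the models into $B=\lceil N/b\rceil$ blocks of size at most $b=\lfloor\alpha\rfloor$. Fix $T$ distinct queries, an integer $n\ge1$, and $d\ge2$ tokens, where $d\le2nB$.

Independently for each $t$, draw $\theta_t$ uniformly from the distributions on these $d$ tokens. For each block $g$, let $X_{t,g}$ be the count vector of $n$ independent draws from $\theta_t$. Extend $\theta_t$ and $X_{t,g}$ by zero to $V$. On query $\mathbf x_t$, the models in block $g$ output a distribution determined by $X_{t,g}$. On other queries they output $p_0$.

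**Lemma 6.1.** Run any $(\alpha,\epsilon)$-RDP protocol on this ensemble, and let $\mu=\frac1T\sum_t\mathbb E\,\theta_t(y_t)$. If $d\mu>1$, then

$$T(d\mu-1)^2\le87\,n\mu\,\epsilon N^2/\alpha.$$

*Proof.* Given all the counts, $\theta_t$ is independent of the answers. On the $d$ chosen tokens its posterior mean is $(1+\sum_gX_{t,g}(y))/(d+nB)$. Thus

$$\sum_g\mathbb E\big[X_{t,g}(y_t)-n\theta_t(y_t)\big]\ge d\,\mathbb E\,\theta_t(y_t)-1.\tag{19}$$

Fix $g$ and $s\in[0,1]$, and define

$$\Xi=\sum_t\Big(s\big(X_{t,g}(y_t)-n\theta_t(y_t)\big)-s^2n\theta_t(y_t)\Big).$$

Consider a second experiment in which the models in block $g$ are replaced by $p_0$. There, given $\theta$ and the answers, the variables $X_{t,g}(y_t)$ are independent binomials with parameters $n$ and $\theta_t(y_t)$. Since $e^s-1-s\le s^2$, we have $\mathbb Ee^\Xi\le1$ in that experiment.

By Lemma A.1, the KL divergence between the joint laws of $(\theta,X,y)$ in the two experiments is at most $eb\epsilon$. The Donsker–Varadhan inequality then gives $\mathbb E\,\Xi\le eb\epsilon$ in the original experiment. Averaging over $g$ and using (19),

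$$\frac{sT(d\mu-1)}B-s^2nT\mu\le eb\epsilon.$$

Take $s=(d\mu-1)/(2nB\mu)$, which is at most $d/(2nB)\le1$. This gives $T(d\mu-1)^2\le4e\,n\mu\,bB^2\epsilon$. Finally, $bB^2\le4N^2/b\le8N^2/\alpha$. ∎

### 6.3 Comparison with All Protocols

For $\alpha\ge2$ and $\beta\le\alpha^{-2}$, the public model already has error $O(\sqrt\beta)$ on ensembles in its own $\beta$-ball. We therefore say that a protocol *supports radius $\beta$* if its error is at most $\sqrt\beta/100$ for every $p_0$ and every ensemble that lies in the $\beta$-ball around $p_0$ on all $T$ queries.

**Theorem 6.2 (Optimal radius).** Let $\alpha\ge2$, $0<\beta\le\alpha^{-2}$ and $N\ge C\alpha\log\log(16|V|/\beta)$.

1. If $\beta\le c\,\epsilon N^2/(\alpha T)$, then fixed-budget TrimED, with a suitable $m$, is $(\alpha,\epsilon)$-RDP and supports radius $\beta$.
2. If any $(\alpha,\epsilon)$-RDP protocol supports radius $\beta$, then $\beta\le C\epsilon N^2/(\alpha T)$.

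*Proof.* For part 1, take $m=\lfloor10^{-6}N\rfloor$. By (11) and Lemma 3.1, the loss per query is at most $86\alpha\beta/m^2$, which is at most $\epsilon/T$ for small $c$. Ensembles in the ball are unchanged by mollification and have $v(\mathbf x)\le8\beta$. For large $C$ we have $\omega\le\sqrt\beta/1000$. Theorem 6.1 bounds the error by $(\sqrt{40}+1)\sqrt\beta/1000$.

For part 2, use Lemma 6.1 with $d=2$ and $n=1$. Let $p_0$ be uniform on the two tokens. Block $g$ outputs $(1-\lambda)p_0+\lambda X_{t,g}$, where $\lambda=\sqrt\beta/2\le1/(2\alpha)$. By (2) and (3), its divergence from $p_0$ in either direction is at most $\frac12\alpha\lambda^2(1-\lambda)^{-\alpha}\le\alpha\lambda^2$. So it lies in the ball.

A token $y$ drawn from $\bar p(\mathbf x_t)$ satisfies $\mathbb E[2\theta_t(y)-1]=\lambda/3$. This statistic takes values in $[-1,1]$, and the error is at most $\lambda/50$. Hence $2\mu-1\ge\lambda/3-\lambda/25\ge\lambda/4$. Since $\mu\le1$, Lemma 6.1 gives $T\beta/64\le87\epsilon N^2/\alpha$. ∎

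We now drop the ball. Let $T^*(v)$ be the largest $T$ for which some $(\alpha,\epsilon)$-RDP protocol has error at most $1/100$ whenever $\frac1T\sum_tv(\mathbf x_t)\le v$. Set $T^*(v)=0$ if there is no such $T$. Privacy is required for all ensembles, including those that violate this condition.

**Theorem 6.3 (Optimal query budget).** Let $\alpha>1$ and $\epsilon>0$, and let $\kappa$ be as in (9). Suppose that

$$N\ge C\alpha\max\{1,v\}\log\log(16|V|)\qquad\text{and}\qquad e^{-c\kappa N}\le v\le|V|.$$

Then

$$\Big\lfloor c\,\frac{\epsilon N^2}{\alpha v}\Big\rfloor\le T^*(v)\le C\,\frac{\epsilon N^2}{\alpha v},$$

and TrimED attains the lower bound.

*Proof.* *Achievability.* Take $m=\lfloor10^{-6}N/\max\{1,v\}\rfloor$ and $1\le T\le c\,\epsilon N^2/(\alpha v)$. For large $C$ we have $m\ge2000\alpha$ and $\omega\le10^{-3}$. By Theorem 6.1 and Jensen's inequality, trimming contributes at most $\sqrt{5\cdot10^{-6}}+10^{-3}<0.004$ to the error.

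If $v\ge1$, use fixed-budget mode with $\beta=\infty$. For small $c$ we have $43\alpha T\le mN\epsilon$, so Theorem 5.1 applies.

If $v<1$, use adaptive mode. For small $c$ we have $e^{-\kappa m/2}\le v$, so in Theorem 5.2

$$\sigma\le\frac{1720\,\alpha Tv}{\epsilon m^2}\le10^{-3}.$$

The expected fraction of queries answered in step 2 is at most $\sigma+K\sigma/T$. If $K=1$, the second term is at most $\sigma$. Otherwise $K\le2\alpha\epsilon$, and it is at most $3440\alpha^2/m^2<10^{-3}$. The total error is below $1/100$.

*Converse.* Let $u=v/1000$. If $u\le1$, take $d=2$ and $n=\lceil1/u\rceil$. Otherwise take $n=1$ and $d=\lfloor u\rfloor+1$. In both cases

$$(d-1)/n\le u\le d/n\le2u.$$

The hypotheses give $d\le|V|$ and $d\le2nB$. In Lemma 6.1, let block $g$ output $X_{t,g}/n$. Since $\mathbb E\,\chi^2(X_{t,g}/n\,\|\,\theta_t)=(d-1)/n$, Markov's inequality shows that the average disagreement exceeds $v$ with probability at most $0.001$. So the expected error of the protocol is at most $0.011$.

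Consider the statistic $\phi_t(y)=\min\{d\theta_t(y),6\}$. We have $\mathbb E[\bar p(\mathbf x_t)\mid\theta_t]=\theta_t$ and $\min\{z,6\}\ge z-z^2/24$. The moments of the uniform distribution on the simplex give, for $y\sim\bar p(\mathbf x_t)$,

$$\mathbb E\,\phi_t(y)\ge\frac{2d}{d+1}-\frac1{24}\cdot\frac{6d^2}{(d+1)(d+2)}\ge\frac78\cdot\frac{2d}{d+1}\ge\frac76.$$

Hence $d\mu\ge7/6-6(0.011)\ge1.1$, which implies $(d\mu-1)^2\ge d\mu/121$. Lemma 6.1 now gives $T\le87\cdot121\,(n/d)\,\epsilon N^2/\alpha$, and $n/d\le1000/v$. ∎

The next bound shows that some exponential cutoff on $v$, and the dependence on $\log\log|V|$, are unavoidable.

**Theorem 6.4.** For every $v\ge0$,

$$T^*(v)\log|V|\le2\epsilon(\alpha-1)\Big(\frac\alpha{\alpha-1}\Big)^N.$$

*Proof.* On $T$ distinct queries, let all models output the point mass at $z_t$, where the $z_t$ are independent and uniform on $V$. The disagreement is zero. Apply Lemma A.1 to this ensemble and the all-public ensemble. Averaging over $z$ shows that the mutual information between $z$ and the answers is at most $\epsilon(\alpha-1)(\alpha/(\alpha-1))^N$.

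On average over $t$, $y_t=z_t$ with probability at least $0.99$. By independence and Fano's inequality, the mutual information is at least $T(0.99\log|V|-0.057)\ge\frac T2\log|V|$. ∎

Two observations follow. (1) For $\alpha\ge2$, $\epsilon\ge1/\alpha$ and $N\ge C\alpha\log\log(16|V|)$, Theorems 6.3 and 6.4 give $T^*(0)=\alpha\epsilon\,e^{\Theta(N/\alpha)}$.

(2) Dividing the budget evenly cannot exploit small disagreement. Suppose each answer comes from an $(\alpha,\epsilon/T)$-RDP rule. Changing one model moves the square root of the answer distribution by at most $\sqrt{\epsilon/T}$ in $\ell_2$. Two unanimous ensembles that always predict different tokens are $N$ changes apart. If both have error at most $1/100$, then on some query the corresponding distance is at least one. So $T\le\epsilon N^2$, even at $v=0$. In the range of Theorem 6.3, adaptive TrimED answers $\Omega(1/(\alpha v))$ times as many queries as this limit.

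## 7 Conclusion

We replaced the radius condition of PMixED with one that is valid, quadratic in the ensemble size, and optimal up to constants for small radii. We also showed that distance from the public model is not what limits private next-token prediction. The limit is set by disagreement within the ensemble, at $\Theta(\epsilon N^2/(\alpha v))$ queries. Trimming and random stopping reach this limit under worst-case Rényi differential privacy.

## 8 Limitations

This work contains no experiments. The constants for TrimED are large, so its advantage is asymptotic. At the ensemble sizes used by Flemings et al. (2024a), the repair in Appendix B gives a larger radius than (12).

We measure accuracy by per-token total variation, which does not bound perplexity. Privacy is guaranteed at one chosen order $\alpha$, and hence at lower orders only. Theorem 6.2 assumes $\alpha\ge2$. For $\alpha$ near one or $\epsilon$ well below $1/\alpha$, our bounds do not determine the exponential growth rate of $T^*(0)$.

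## 9 Ethical Considerations

We use no personal data. Proposition 4.1 is a worst-case construction and is not evidence that a deployed system has leaked information. Guarantees derived from (1) should nevertheless be rechecked. Our results protect the fine-tuning corpus only, and they assume exact arithmetic.

## Appendix A: Facts about Rényi Divergence

We use the following standard results (Mironov, 2017; van Erven and Harremoës, 2014).

- **Post-processing.** Applying the same randomized map to $P$ and $Q$ does not increase $D_\alpha(P\|Q)$.
- **Composition.** An adaptive sequence of $T$ mechanisms, each $(\alpha,\epsilon/T)$-RDP, is $(\alpha,\epsilon)$-RDP.
- **Comparison.** $\|\sqrt P-\sqrt Q\|_2^2\le\mathrm{KL}(P\|Q)\le D_\alpha(P\|Q)$.

We also use the Donsker–Varadhan inequality, $\mathbb E_P\,\Xi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\Xi$.

**Lemma A.1.** If two ensembles differ in at most $b$ models, the transcripts of an $(\alpha,\epsilon)$-RDP protocol have KL divergence at most $\epsilon\sum_{j=0}^{b-1}(\alpha/(\alpha-1))^j$. For $b\le\alpha$, this is at most $eb\epsilon$.

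*Proof.* Let $P_0,\dots,P_b$ be the transcript laws along a path of neighbors. Apply the Donsker–Varadhan inequality to $(\alpha-1)\log(P_{j-1}/P_j)$, with reference measure $P_{j-1}$. This gives

$$\mathrm{KL}(P_0\|P_j)=\mathrm{KL}(P_0\|P_{j-1})+\mathbb E_{P_0}\log\frac{P_{j-1}}{P_j}\le\frac\alpha{\alpha-1}\mathrm{KL}(P_0\|P_{j-1})+\epsilon.$$

Induction proves the first claim. The second follows from $(1+1/(\alpha-1))^{\alpha-1}\le e$. ∎

## Appendix B: A Repair of PMixED for Small Ensembles

Fix $\tau\in[1/N,1)$ and change PMixED in two ways. Cap each $\lambda_i$ at $1-\tau$, and represent a removed model by $p_0$, so that the divisor is always $N$. The quadratic gain below is the effect familiar from amplification by subsampling (Zhu and Wang, 2019).

**Proposition B.1.** For $\alpha\ge2$ and $N\ge2$, each answer of this protocol is $(\alpha,\epsilon/T)$-RDP under addition or removal of a model if

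$$\beta\le\frac{\log\big(1+\frac12\tau N^2(e^{(\alpha-1)\epsilon/T}-1)\big)}{\alpha(\alpha-1)}.\tag{20}$$

*Proof.* Let $\varphi(x)=\max\{\Phi(x,1),\Phi(1,x)\}$. Then $\varphi(1)=\varphi'(1)=0$, and $\varphi''(x)$ equals $x^{\alpha-2}$ for $x\ge1$ and $x^{-\alpha-1}$ for $x\le1$. So $\varphi''$ does not decrease as $x$ moves away from 1. Taylor's formula gives $\varphi(1+q(x-1))\le q^2\varphi(x)$ for $q\in[0,1]$.

Let $\hat p_i$ be the mollified model, and let $Q\ge\tau p_0$ be the output distribution without it. With it, the output distribution is $Q+(\hat p_i-p_0)/N$. Put $x=\hat p_i/p_0$ and $q=1/(\tau N)\le1$.

Since $\Phi$ is subadditive, removing the common part $Q-\tau p_0$ from both arguments cannot decrease it. In either direction, the sum in (2) is therefore at most

$$\tau\,\mathbb E_{p_0}\varphi(1+q(x-1))\le\tau q^2\,\mathbb E_{p_0}\varphi(x)\le\frac{2\tilde\beta}{\tau N^2}.$$

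Under (20), the equality in (2) gives divergence at most $\epsilon/T$. ∎

Since $\tau N\ge1$, the right side of (20) is always at least twice that of (1). The experiments of Flemings et al. (2024a) use $N=80$, $T=1024$, $\alpha=3$ and an RDP budget of about $3.2$. At these values (1) gives $\beta\approx0.017$, while (20) with $\tau=0.1$ gives $\beta\approx0.18$. Both figures are without subsampling.
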